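# Tuning Kernel Weights: ∃ℝ-Completeness and the Optimality of Grid Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Ridge regression with a weighted sum of $L$ kernels is fitted by one linear solve. However, its weights are still chosen by local descent or exhaustive search, and the complexity of choosing them optimally has remained undetermined. We prove: i) optimal tuning is complete for the existential theory of the reals ($\exists\mathbb R$) under hold-out, $K$-fold, leave-one-out and generalized cross-validation, Mallows' $C_p$, and the marginal likelihood; ii) hold-out tuning is NP-complete with one feature per weight and $\exists\mathbb R$-complete with two; iii) it is NP-hard to decide whether the cross-validation error can be brought below 1% of the zero predictor's error or always stays above 99% of it; and iv) under the Strong Exponential Time Hypothesis, this decision takes essentially as long as a full grid search. An exact algorithm running in time $N^{O(L)}$ on inputs of length $N$ complements these lower bounds.

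## 1 Introduction

Most learning methods have several hyperparameters, which are selected by minimizing an estimate of the prediction error. Ridge regression is the basic test case, since both the fitted model and the error estimate have closed forms. Newton and gradient methods for tuning several penalties have been in use for decades (Gu & Wahba, 1991; Wood, 2000; Bengio, 2000).

These methods are local. The usual global alternative is grid search, whose cost is exponential in the number of hyperparameters. Stephenson et al. (2021) asked whether the cross-validation loss of ridge regression can be optimized globally, and showed that it can fail to be quasiconvex even with one penalty. Non-convexity does not imply hardness, though, and one might hope that the closed forms permit something much faster than a grid. In this paper, we rule this out under standard complexity assumptions.

Consider labels $y\in\mathbb Q^n$ and positive semidefinite kernel matrices $\Theta_1,\dots,\Theta_L\in\mathbb Q^{n\times n}$. For weights $a\in[0,\infty)^L$, the prediction at sample $i$ from a training set $T\subseteq[n]$ is

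$$
\hat y_i^{T}(a)=A_{iT}(I+A_{TT})^{-1}y_T,\qquad A=A(a)=\sum_{l=1}^L a_l\Theta_l. \tag{1}
$$

The ridge parameter is absorbed into the scale of $a$. The weights have two further readings.

1. If $\Theta_l$ is the Gram matrix of the $l$-th group of features, then $1/a_l$ is the ridge penalty on that group.

2. If $\Theta_l$ is the tangent kernel of the $l$-th layer of a linearized network, then $a_l$ is that layer's learning rate (Tan et al., 2021).

Our contributions are as follows.

1. We prove that optimal tuning is $\exists\mathbb R$-complete for six standard criteria (**Theorem 1**). Unless $\mathrm{NP}=\exists\mathbb R$, none of these problems is in NP.

2. For hold-out validation, we locate the transition from NP-completeness to $\exists\mathbb R$-completeness: it occurs when two features share a weight (**Theorem 2**).

3. We prove that the optimal cross-validation error admits no constant-factor approximation unless $\mathrm P=\mathrm{NP}$ (**Theorem 3**).

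4. We prove that the exponent of grid search is conditionally optimal (**Theorem 4**), and give an exact algorithm for a fixed number of weights (**Theorem 5**).

Section 2 discusses earlier work, and Section 3 recalls the criteria and the complexity assumptions. Section 4 presents the lower bounds, and Section 5 presents the algorithm.

## 2 Related Work

The criteria we study go back to Mallows (1973), Allen (1974), Golub et al. (1979) and MacKay (1992). Their statistical behavior has been analyzed in depth (Arlot & Bach, 2009; Bellec & Yang, 2019). Learning kernel weights is a convex problem when the objective is the regularized training loss (Lanckriet et al., 2004), but validation objectives are optimized by local methods (Chapelle et al., 2002; Maclaurin et al., 2015). For the marginal likelihood, algorithmic guarantees concern stationary points (Zhou et al., 2019), and Balaji et al. (2026) note that no efficient global method is known.

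The closest hardness results concern other problems. Bilevel programming is hard when the reduction may design the inner problem (Hansen et al., 1992; Bolte et al., 2024), whereas our inner problem is always ridge regression. The noiseless limit of the likelihood problem is tied to sparsest solutions of linear systems (Wipf & Rao, 2004), which are NP-hard to find (Natarajan, 1995). Sums of ratios (Freund & Jarre, 2001) and interval linear systems (Rohn & Kreinovich, 1995) also give NP-hard problems. We know of no earlier hardness theorem for cross-validated tuning of (1), and no completeness theorem for any of the six criteria.

Training neural networks is $\exists\mathbb R$-complete (Abrahamsen et al., 2021; Bertschinger et al., 2023). In our setting training takes polynomial time, so the difficulty lies entirely in model selection. We follow the principle that addition and one curved constraint suffice for $\exists\mathbb R$-hardness (Abrahamsen et al., 2022; Miltzow & Schmiermann, 2021). The new step is to make each statistical criterion enforce such a constraint exactly.

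## 3 Recap of Tuning Criteria

Given disjoint validation sets $V_1,\dots,V_K\subseteq[n]$, put $T_k=[n]\setminus V_k$ and

$$
\mathrm{CV}(a)=\sum_{k=1}^K\sum_{i\in V_k}\big(y_i-\hat y_i^{T_k}(a)\big)^2 .
$$

We consider three *schemes*. Hold-out validation has a single validation set. $K$-fold validation partitions $[n]$ into $K$ equal parts, for any fixed $K\ge2$. Leave-one-out validation uses all singletons. The sets are part of the input. With $B=I+A(a)$, the other three criteria are

$$
C_p=\|B^{-1}y\|^2+2\operatorname{tr}(I-B^{-1}),\quad
\mathrm{GCV}=\frac{n\|B^{-1}y\|^2}{(\operatorname{tr}B^{-1})^2},\quad
\mathrm{ML}=\Big(\frac{y^\top B^{-1}y}{n}\Big)^{n}\det B .
$$

Here $C_p$ uses unit noise variance. Minimizing $\mathrm{ML}$ is the same as maximizing the likelihood of $y\sim\mathcal N(0,tB)$ over $a$ and $t>0$.

For a criterion $J$, the problem $\mathrm{Tune}(J)$ asks whether some $a\in[0,\infty)^L$ satisfies $J(a)\le\tau$, for a given rational $\tau$. We write $N$ for the input length in bits.

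Kernels and features are interchangeable as input. A rational factorization $\Theta_l=X_lX_l^\top$ is computable in polynomial time: perform symmetric Gaussian elimination, and write each positive pivot $u/v=uv/v^2$ as a sum of rational squares using the binary expansion of $uv$. Let $X=[X_1,\dots,X_L]$ have rows $x_i^\top$, and let $D$ be diagonal with entry $a_l$ on the columns of $X_l$. Then $\hat y_i^T=x_i^\top\theta$, where $\theta$ is the unique solution of

$$
\theta=DX_T^\top(y_T-X_T\theta). \tag{2}
$$

For $a>0$, this $\theta$ minimizes $\|y_T-X_T\theta\|^2+\sum_l\|\theta_l\|^2/a_l$.

The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to the real solvability of polynomial equations and inequalities. It lies between NP and PSPACE. The following problem is $\exists\mathbb R$-complete (Abrahamsen et al., 2022).

**ETR-INV.** Given equations of the forms $x=1$, $x+x'=x''$ and $xx'=1$, decide whether they have a solution with all variables in $[1/2,2]$.

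The Exponential Time Hypothesis (ETH) states that 3-SAT on $r$ variables requires time $2^{\Omega(r)}$. Its strong form (SETH) states that for every $\gamma>0$ there is a $q$ such that $q$-SAT cannot be solved in time $O(2^{(1-\gamma)r})$ (Impagliazzo & Paturi, 2001).

## 4 Theory: Kernel Weights and Computational Complexity

### 4.1 Complexity of Exact Tuning

Call a family of instances *bounded* if the kernels of each instance share a block-diagonal structure with blocks of size at most two, and all kernel entries and labels come from one fixed finite set.

**Theorem 1 (Exact Tuning).** *For each of the six criteria $J$, $\mathrm{Tune}(J)$ is $\exists\mathbb R$-complete. Hardness holds on a bounded family.*

**Proof Sketch.** We reduce ETR-INV to linear equations and circle equations in the weights. Each equation receives its own blocks of samples, whose contribution to the criterion reaches a known lower bound exactly when the equation holds.

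The equations cannot be encoded by asking for zero error, because the leave-one-out error never vanishes when $y\ne0$. Instead, we show that pairs of samples can contribute squared ratios of affine functions. We then combine such ratios so that the equality case of $u^2+v^2\ge2uv$ describes a circle. For the other three criteria, we use a rotation-invariant $2\times2$ block whose minimizers have distinct eigenvalues and therefore form a circle. The full proof is in Appendix A.2.

This construction lets one weight control many features. The next theorem shows how much sharing is needed.

**Theorem 2 (Rank Threshold).**

*(i) Hold-out tuning is NP-complete when every $\Theta_l$ has rank at most one. In this case $K$-fold and leave-one-out tuning are NP-hard.*

*(ii) Hold-out tuning is $\exists\mathbb R$-complete when every $\Theta_l$ has rank at most two, even for $\tau=0$.*

**Proof Sketch.** With one weight per feature, (2) only restricts signs. The attainable coefficient vectors form a union of polyhedra, and a certificate names one of them. With two features per weight, validation samples can impose addition and inversion on the weights. The full proof is in Appendix A.3.

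### 4.2 Hardness of Approximation and Optimality of Grid Search

Fix a rational $\varepsilon\in(0,1/2)$, and note that $\mathrm{CV}(0)$ is the error of the zero predictor. In the problem $\mathrm{Gap}_\varepsilon$, we receive an instance with $\mathrm{CV}(0)>0$ and a set $\mathcal G$ of $G$ positive integers. We must distinguish two cases.

- **Yes:** $\mathrm{CV}(a)\le\varepsilon\,\mathrm{CV}(0)$ for some grid point $a\in\mathcal G^L$.
- **No:** $\mathrm{CV}(a)\ge(1-\varepsilon)\,\mathrm{CV}(0)$ for every $a\in[0,\infty)^L$.

Grid search solves this problem in time $G^L\,\mathrm{poly}(N)$. Any tuning method that comes within a factor smaller than $(1-\varepsilon)/\varepsilon$ of the best grid point also solves it, even if its output lies off the grid.

**Theorem 3 (Inapproximability).** *For each of the three schemes:*

*(i) $\mathrm{Gap}_\varepsilon$ is NP-hard for every fixed $\varepsilon$, even with $\mathcal G=\{1,2\}$.*

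*(ii) For some $c>0$, approximating $\inf_a\mathrm{CV}(a)$ within a factor $1+c$ is NP-hard on a bounded family.*

**Proof Sketch.** By partial fractions, the prediction at one validation sample can be made large unless a chosen linear form in $a$ lies near a prescribed finite set. This encodes arbitrary constraints on grid points. A rescaling makes the errors at all other samples negligible, uniformly in $a$. Part (ii) applies the gadgets of Theorem 1 to a gap version of 3-SAT. The full proof is in Appendix A.4.

The reduction behind part (i) also gives the next theorem, so we state it separately. A *constraint system* over $\mathcal G$ has variables $\xi_1,\dots,\xi_L\in\mathcal G$. Each constraint lists the allowed values of a tuple of distinct variables.

**Lemma 1 (Encoding Constraints).** *Consider a constraint system over $\mathcal G$ with $L$ variables and $m$ constraints of arity at most $q$, where $q\ge2$. For each scheme, one can construct an instance of $\mathrm{Gap}_\varepsilon$ with $L$ weights and grid $\mathcal G$ that is a Yes instance if the system is satisfiable and a No instance otherwise. For fixed $\varepsilon$, the running time is a polynomial of absolute degree in $L$, $m$, $q$, $G^q$ and $\log(1+\max\mathcal G)$.*

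**Theorem 4 (Optimality of Grid Search).** *Fix a scheme and $\varepsilon$. Restrict the grids either to $\{1,2,\dots,G\}$ or to $\{1,2,4,\dots,2^{G-1}\}$.*

*(i) Under ETH, $\mathrm{Gap}_\varepsilon$ has no algorithm with running time $f(L)N^{o(L)}$, for any computable $f$.*

*(ii) Under SETH, for all $\gamma\in(0,1)$ and $c>0$ and every sufficiently large fixed $L$, $\mathrm{Gap}_\varepsilon$ with $L$ weights has no algorithm with running time $O(G^{(1-\gamma)L}N^c)$.*

**Proof.** For both kinds of grid, $\log(1+\max\mathcal G)=O(G)$.

(i) Under ETH, no algorithm finds a clique of size $L$ in a graph on $G$ vertices in time $f(L)G^{o(L)}$ (Chen et al., 2006). Identify the vertices with $\mathcal G$, and require every pair of variables to take adjacent values. Lemma 1 gives an instance with $L$ weights and $N=\mathrm{poly}(L,G)$.

(ii) We group variables as in Pătraşcu and Williams (2010). Choose $q$ such that $q$-SAT on $r$ variables cannot be solved in time $O(2^{(1-\gamma/2)r})$. After padding, divide the variables into $L$ groups of size $\lceil r/L\rceil$. Identify the assignments of each group with $\mathcal G$, where $G=2^{\lceil r/L\rceil}$.

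There are $O(r^q)$ distinct clauses, and each is a constraint on at most $q$ groups. Lemma 1 builds an instance in time, and hence of length, $O((rG)^{Cq})$, with $C$ an absolute constant. We may assume $c\ge1$. The supposed algorithm would decide satisfiability in time

$$
O\big(G^{(1-\gamma)L}(rG)^{Cqc}\big)=2^{(1-\gamma+Cqc/L)r}\,\mathrm{poly}(r).
$$

For $L>4Cqc/\gamma$, this contradicts the choice of $q$. $\blacksquare$

The theorem covers algorithms with full access to the data, including those that use gradients or Hessians of the validation error.

These results also apply to learning rates. Run gradient descent from zero on the squared loss of a linear model, with learning rate $\eta a_l$ on feature group $X_l$. If the weighted training kernel is invertible and $\eta$ is small enough, the predictor converges to the interpolant of that kernel (Tan et al., 2021, Theorem 4). Add a group $X_0=I$ with $a_0>0$. The limiting prediction at a held-out sample is then

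$$
A_{iT}(a_0I+A_{TT})^{-1}y_T=\hat y_i^T(a/a_0).
$$

Hence all our cross-validation lower bounds hold for tuning group-wise learning rates in an unregularized linear model.

## 5 Algorithm: Exact Tuning of Few Weights

The exponent in Theorem 4(i) is attained by a standard application of real algebraic geometry. Define

$$
\Pi_{\mathrm{CV}}=\prod_k\det(I+A_{T_kT_k})^2,\quad
\Pi_{C_p}=(\det B)^2,\quad
\Pi_{\mathrm{GCV}}=(\operatorname{tr}\operatorname{adj}B)^2,\quad
\Pi_{\mathrm{ML}}=(\det B)^{n-1}.
$$

**Algorithm 1: Exact Tuning**

*Input:* kernels, labels, a criterion $J$ and a threshold $\tau$.

1. Evaluate $F(a)=\Pi_J(a)(\tau-J(a))$ on $\{0,\dots,2n^2\}^L$.
2. Recover the polynomial $F$ by interpolation, one variable at a time.
3. Decide whether $a\ge0$, $F(a)\ge0$ has a real solution.

**Theorem 5 (Matching Upper Bound).** *For each of the six criteria, Algorithm 1 solves $\mathrm{Tune}(J)$ in time $N^{O(L)}$.*

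**Proof.** Each $\Pi_J$ is positive on $[0,\infty)^L$. By the adjugate formula for inverses, $F$ is a polynomial of degree at most $2n^2$. Steps 1 and 2 therefore recover $F$ in time $N^{O(L)}$. Solvability of $m$ polynomial inequalities of degree $d$ in $L$ variables, with $b$-bit integer coefficients, is decidable in time $\mathrm{poly}(b)(md)^{O(L)}$ (Renegar, 1992). After clearing denominators, this handles Step 3. $\blacksquare$

## 6 Conclusion

Optimal tuning of kernel weights is $\exists\mathbb R$-complete under six standard criteria. For cross-validation, even a very coarse approximation is NP-hard, and under SETH the exponent of grid search cannot be reduced by any constant fraction.

These are worst-case results over arbitrary kernels. They do not cover random data or the tangent kernels of a prescribed architecture. The large gap in Theorems 3(i) and 4 uses entries of very different magnitudes, and on bounded families we obtain only a small constant gap. We also leave open whether $K$-fold and leave-one-out tuning with rank-one kernels belong to NP.

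## A Appendix

### A.1 Notations

- A *block* is a set of labeled samples together with a symmetric matrix whose entries are linear forms in $a$. The coefficient matrix of every $a_l$ must be positive semidefinite.
- Blocks are combined by direct sum. They share the weights, but a prediction depends only on samples from its own block. Thus $\mathrm{CV}$ is a sum of contributions from the blocks.
- A sample with zero label and zero kernel row does not affect $\mathrm{CV}$. We add such samples whenever folds must have equal size.
- Throughout, $\delta=1/40$. We use that every positive rational is a sum of four rational squares.

### A.2 Proof of Theorem 1

For membership in $\exists\mathbb R$, introduce variables for each inverse matrix, constrained by its defining equations. For $\det B$, introduce a triangular $U$ with $B=U^\top U$. One further variable per arithmetic operation expresses $J(a)\le\tau$ by a system of polynomial size.

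Hardness starts from the following normal form.

**Lemma 2 (Lines and Circles).** *It is $\exists\mathbb R$-hard to decide whether a system of equations of the forms*

$$
\ell(a)=1\qquad\text{and}\qquad(a_i+\delta)^2+(a_j+\delta)^2=1\quad(i\ne j)
$$

*has a solution $a\ge0$, where each $\ell$ is a linear form with nonnegative rational coefficients. Up to renaming variables, the equations can be taken from a fixed finite list.*

**Proof.** Start from ETR-INV. We express inversion by two circles, as in Peaucellier's linkage. Replace each equation $xx'=1$ by

$$
81z_1=20x'+4x,\qquad 79z_3=20x'-4x,\qquad 81z_2=79z_4,
$$
$$
z_1^2+z_2^2=1,\qquad z_3^2+z_4^2=1,
$$

with new variables $z_1,\dots,z_4\in[\delta,1]$. These equations imply

$$
320xx'=(81z_1)^2-(79z_3)^2=81^2-79^2=320 .
$$

Conversely, suppose $xx'=1$ with $x,x'\in[1/2,2]$. The first two equations give $z_1\in[12/81,48/81]$ and $z_3\in[2/79,38/79]$. Put $z_2=\sqrt{1-z_1^2}$ and $z_4=\sqrt{1-z_3^2}$. All four values lie in $[\delta,1]$, and the same calculation gives $81z_2=79z_4$.

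Every variable is now confined to an interval $[\alpha,\beta]$, either $[1/2,2]$ or $[\delta,1]$. Write it as $\alpha+a_i$, and add a weight $\bar a_i$ with the equation $a_i+\bar a_i=\beta-\alpha$. Nonnegativity of the weights enforces the interval.

In each linear equation, replace any $a_i$ with a negative coefficient by $\beta-\alpha-\bar a_i$. If the right-hand side is then not positive, add a suitable multiple of an interval equation. Finally, divide by the right-hand side. Only finitely many equation patterns arise. $\blacksquare$

**The three cross-validation schemes.**

**Lemma 3 (Ratio Gadget).** *Let $\nu$ and $p$ be rational affine functions of some set of weights. Suppose that the constant term of $p$ and its coefficient on each of these weights are positive. For each scheme, there are four blocks of two samples whose total contribution to $\mathrm{CV}$ is $(\nu/p)^2$ plus a rational constant, for all $a\ge0$.*

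**Proof.** After dividing both functions by $p(0)$, write $p=1+s$ and $\nu=\nu_0+\mu$, with $s$ and $\mu$ linear. For a linear form $m$ and a rational $\eta$, consider the block

$$
\begin{pmatrix}s&m\\ m&s\end{pmatrix}\qquad\text{with labels }(1,\eta).
$$

For hold-out, validate on the second sample only. For $K$-fold, place the two samples in different folds. Put $t=m/(1+s)$. The contribution is $(\eta-t)^2$ under hold-out, and $(\eta-t)^2+(1-\eta t)^2$ under the other schemes. Up to a rational constant it equals $c(t-t_\eta)^2$, where, respectively,

$$
(c,t_\eta)=(1,\eta)\qquad\text{or}\qquad(c,t_\eta)=\Big(1+\eta^2,\frac{2\eta}{1+\eta^2}\Big).
$$

If $\nu_0=0$, choose $\eta=0$ and $m=\kappa\mu$ with a small rational $\kappa>0$. Otherwise choose a small $\eta>0$, and set $m=t_\eta(s-\mu/\nu_0)$ and $\kappa=-t_\eta/\nu_0$. In both cases $t-t_\eta=\kappa\nu/p$. For sufficiently small choices, the coefficients satisfy $|m_l|\le s_l$, so every coefficient matrix is positive semidefinite.

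The block contributes $c\kappa^2(\nu/p)^2$ plus a constant. Scaling its labels by $b$ multiplies the contribution by $b^2$. Write $1/(c\kappa^2)=b_1^2+\dots+b_4^2$, and take four copies with these label scales. $\blacksquare$

For each equation $\ell(a)=1$, use Lemma 3 to contribute

$$
\Big(\frac{\ell-1}{\ell+1}\Big)^2. \tag{3}
$$

For each circle equation, introduce new weights $w,w'$ and put

$$
\rho=\frac{1+a_i+a_j+w+w'}{4},\qquad P=a_i+\delta\rho,\qquad Q=a_j+\delta\rho .
$$

All three functions have positive constant terms and positive coefficients on $a_i,a_j,w,w'$. Five applications of Lemma 3 contribute

$$
\begin{aligned}
&\Big(\frac wP\Big)^2+\Big(\frac P\rho\Big)^2+\Big(\frac{\rho-w}{Q}\Big)^2+\Big(\frac Q\rho\Big)^2+\Big(\frac{\rho-1}{\rho}\Big)^2\\
&\qquad=2+\Big(\frac wP-\frac P\rho\Big)^2+\Big(\frac{\rho-w}{Q}-\frac Q\rho\Big)^2+\Big(\frac{\rho-1}{\rho}\Big)^2 .
\end{aligned} \tag{4}
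$$

This equals $2$ exactly when $\rho=1$, $w=P^2$ and $1-w=Q^2$, which imply the circle equation. Conversely, any nonnegative solution of the circle equation attains the value $2$ with $w=(a_i+\delta)^2$ and $w'=3-a_i-a_j-w\ge0$.

Let $\tau$ be the sum of the constants from Lemma 3, plus $2$ for each circle. Then $\mathrm{CV}\ge\tau$ everywhere, and equality is attainable exactly when the system is solvable. Finitely many block types occur, so the reduction takes polynomial time and produces a bounded family.

**The criteria $C_p$, GCV and ML.** For positive definite $B$, define

$$
\Psi_1(B)=\log\det B+y^\top B^{-1}y,\qquad \Psi_2(B)=\|B^{-1}y\|^2-2\operatorname{tr}B^{-1}.
$$

Both functions are additive over blocks. Elementary minimization over a scalar gives

$$
\min_{t>0}\Psi_1(tB)=n+\log\mathrm{ML},\qquad
\min_{t>0}\Psi_2(tB)=-\frac n{\mathrm{GCV}},\qquad
\Psi_2(B)=C_p-2n. \tag{5}
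$$

Suppose the system of Lemma 2 has $m_1$ linear equations and $m_2$ circle equations. We bound the contribution of each block to $\Psi_1(tB)$ and $\Psi_2(tB)$.

*Scale.* Include one sample with zero kernel and label $1$. It contributes $\log t+1/t\ge1$ to $\Psi_1$, and $t^{-2}-2t^{-1}\ge-1$ to $\Psi_2$. Either equality holds exactly when $t=1$.

*Linear equations.* Use one sample with kernel $3\ell(a)$ and label $2$. With $b=t(1+3\ell)$, its contributions are $\log b+4/b\ge1+\log4$ and $4/b^2-2/b\ge-1/4$. Either equality holds exactly when $b=4$. At $t=1$, this means $\ell=1$.

*Circle equations.* Introduce a new weight $w$, and put

$$
\sigma=\frac{a_i+a_j+w}{2},\quad p=t(1+8\sigma),\quad u=3t(a_i+\delta\sigma),\quad v=3t(a_j+\delta\sigma).
$$

Use three samples on which

$$
tB=\begin{pmatrix}p+u&v\\ v&p-u\end{pmatrix}\oplus(p).
$$

In $B-I$, the coefficient matrices of $a_i,a_j,w$ have positive diagonals and are diagonally dominant, because $3+3\delta\le4$. They are therefore positive semidefinite. Let $\Delta=p^2-u^2-v^2>0$.

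Take twelve copies of this block. For any diagonal $S$ with positive rational entries, we can choose rational label vectors with $\sum_{k=1}^{12}y^{(k)}y^{(k)\top}=12S$, using four multiples of each coordinate vector.

For $\Psi_1$, take $S=\operatorname{diag}(4,4,18)$. The average contribution of a copy is

$$
\log(\Delta p)+\frac{8p}{\Delta}+\frac{18}{p}
=\log648+\Big(\log\frac{\Delta}{8p}+\frac{8p}{\Delta}\Big)+2\Big(\log\frac p9+\frac9p\Big).
$$

This is at least $\log648+3$, with equality exactly when $p=9$ and $\Delta=72$.

For $\Psi_2$, take $S=\operatorname{diag}(36/7,36/7,207/14)$, and put $e=2p/\Delta$ and $f=1/p$. The inverse of the $2\times2$ matrix has trace $e$, and its square has trace $e^2-ef$. The average contribution is

$$
\tfrac{36}{7}(e^2-ef)+\tfrac{207}{14}f^2-2e-2f .
$$

This quadratic is strictly convex, and its gradient vanishes at $(e,f)=(1/4,1/9)$. Its minimum is $-13/36$, again attained exactly when $p=9$ and $\Delta=72$.

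At $t=1$, the conditions $p=9$ and $\Delta=72$ say that $\sigma=1$ and that the circle equation holds. Any nonnegative solution of that equation meets them with $w=2-a_i-a_j\ge0$.

There are $n=1+m_1+36m_2$ samples. Summing the bounds for the respective label choices gives

$$
\Psi_1(tB)\ge n+\log\big(4^{m_1}648^{12m_2}\big),\qquad
\Psi_2(tB)\ge-\beta,\quad \beta=1+\frac{m_1}{4}+\frac{13m_2}{3}.
$$

In each case equality forces $t=1$, and is attainable exactly when the system is solvable. By (5), the rational thresholds $4^{m_1}648^{12m_2}$ for ML, $n/\beta$ for GCV, and $2n-\beta$ for $C_p$ complete the reductions. These families are also bounded. $\blacksquare$

### A.3 Proof of Theorem 2

A *probe block* has one distinguished sample, its *probe*. The other samples are *auxiliary*. Its *probe error* is the squared error of predicting the probe from all of its auxiliary samples.

**Lemma 4 (Suppressing Auxiliary Errors).** *Given a direct sum of probe blocks, a rational $\varepsilon'>0$ and a scheme, one can construct in polynomial time an instance with the same kernel ranks such that*

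$$
0\le\mathrm{CV}(a)-\sum_{\text{blocks}}(\text{probe error at }a)\le\varepsilon'\qquad\text{for all }a\ge0 .
$$

**Proof.** For hold-out, let the probes form the validation set. The difference is then zero.

For $K$-fold, put the probes in one fold and the auxiliary samples in another. Under this scheme and under leave-one-out, every probe is predicted from all auxiliary samples of its block. Take rational features as in Section 3. Multiply each auxiliary label by $\eta>0$ and each probe's feature vector by $1/\eta$. This preserves the ranks and the probe errors.

It remains to bound the errors at auxiliary samples. Fix a block, a training subset of it, and $a>0$. Write the fitted coefficients as $\eta\vartheta$. In terms of the original data, with the probe indexed by $*$, the vector $\vartheta$ minimizes

$$
\sum_{i}(y_i-x_i^\top\vartheta)^2+\eta^{-2}(y_*-x_*^\top\vartheta)^2+\sum_l\|\vartheta_l\|^2/a_l .
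$$

Here $i$ ranges over the auxiliary training samples, and the middle term is absent if the probe is not in the training subset.

This is a weighted least squares problem for a rational system $Z\vartheta=z$ of full column rank. Only the positive diagonal matrix $\Omega$ of row weights depends on $a$ and $\eta$. By Cramer's rule and the Cauchy–Binet formula (Ben-Tal & Teboulle, 1990),

$$
\vartheta=\frac{\sum_{R}\det(\Omega_{RR})\det(Z_R)^2\,Z_R^{-1}z_R}{\sum_{R}\det(\Omega_{RR})\det(Z_R)^2},
$$

where $R$ ranges over the row sets for which $Z_R$ is square and invertible. Thus $\vartheta$ is a convex combination of vectors that do not depend on $a$ or $\eta$. Cramer's rule and Hadamard's inequality bound their entries by $2^{\mathrm{poly}(N)}$, where $N$ is the length of the original input.

Every auxiliary residual $\eta(y_i-x_i^\top\vartheta)$ is therefore at most $\eta\,2^{\mathrm{poly}(N)}$ in absolute value. By continuity, this also holds when some weights vanish. A rational $\eta$ of polynomial bit length makes the sum of their squares at most $\varepsilon'$. $\blacksquare$

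**Part (i), membership in NP.** A nonzero kernel of rank one is a positive rational multiple of $xx^\top$ with $x$ rational. Absorb the multiple into its weight, so that every weight controls one feature. Let $T$ and $V$ be the training and validation sets, and put $g(\theta)=X_T^\top(y_T-X_T\theta)$. By (2), a vector $\theta$ is attained by some $a\ge0$ if and only if, for each $j$, one of the following holds:

$$
\theta_j=0;\qquad \theta_j>0\text{ and }g_j(\theta)>0;\qquad \theta_j<0\text{ and }g_j(\theta)<0 .
$$

The certificate selects one alternative for every $j$. It defines a set $\mathcal P$ by linear equations and strict linear inequalities.

The verifier first checks that $\mathcal P\ne\emptyset$ by linear programming. The closure of $\mathcal P$ is then obtained by making the inequalities weak. Convex quadratic programs are exactly solvable in polynomial time (Kozlov et al., 1980), so the verifier can find a rational minimizer $\theta^*$ of $\|y_V-X_V\theta\|^2$ on this closure.

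If the minimum is below $\tau$, it accepts, since $\mathcal P$ is dense in its closure. If the minimum exceeds $\tau$, it rejects. If the minimum equals $\tau$, it checks by linear programming whether some $\theta\in\mathcal P$ has $X_V\theta=X_V\theta^*$. This is correct because all minimizers have the same image under $X_V$.

**Part (i), hardness.** Given a bipartite graph with $k$ vertices on each side and an integer $1\le\beta\le k^2$, it is NP-complete to decide whether some complete bipartite subgraph has at least $\beta$ edges (Peeters, 2003).

Let $M_{ij}=1$ on edges and $M_{ij}=-k^2$ on non-edges, so that $\|M\|\le k^3$. The bilinear form $h'^\top Mh$ attains its maximum over $[0,1]^{2k}$ at a vertex of the cube. Any vertex that selects a non-edge has negative value. The maximum is therefore the largest number of edges in a complete bipartite subgraph.

Put $\lambda=1/(64k^7)$. Build one probe block with $2k$ features, each with its own weight, and auxiliary data

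$$
X_T=I-\lambda W,\qquad W=\begin{pmatrix}0&0\\ M&0\end{pmatrix},\qquad y_T=X_T^{-\top}b,\qquad b=(\mathbf 1_k,0).
$$

The probe has features $\lambda^{-1}(0,\mathbf 1_k)$ and label $Y=k^2+1$.

Let $H=D(I+D)^{-1}=\operatorname{diag}(h,h')$. As $a$ varies, $(h,h')$ ranges over $[0,1)^{2k}$. Also let

$$
E=X_T^\top X_T-I=-\lambda(W+W^\top)+\lambda^2W^\top W,
$$

so that $\|E\|\le2\lambda k^3\le1/2$. Equation (2) becomes $\theta=H(b-E\theta)$, and the Neumann series gives

$$
\|\theta-Hb+HEHb\|\le2\|E\|^2\sqrt k .
$$

The probe's features are orthogonal to $Hb$ and to $HW^\top WHb$. Its prediction therefore differs from $h'^\top Mh$ by at most $8\lambda k^7=1/8$. In particular, it is always smaller than $Y$.

If the required subgraph exists, some $a$ gives a prediction of at least $\beta-1/4$. Otherwise every prediction is at most $\beta-3/4$. The probe error is accordingly at most $(Y-\beta+1/4)^2$ for some $a$, or at least $(Y-\beta+3/4)^2$ for all $a$. These values differ by at least $3/2$. Lemma 4 with $\varepsilon'=1$ and the threshold $\tau=(Y-\beta+1/4)^2+1$ gives hardness for all three schemes.

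**Part (ii).** In ETR-INV, the constants $1/2$ and $2$ can be defined by additions, and the range restrictions can be written as additions with nonnegative slack variables. Solving equations of the three ETR-INV forms over $[0,\infty)$ is therefore $\exists\mathbb R$-hard.

Use one weight per variable, and three further weights $b_1,b_2,b_3$ for each addition equation. The training samples all have label $1$ and are of two kinds.

- Every weight $x$ has a private sample and a feature equal to $1$ on that sample.
- Every addition equation has one sample, on which each of $b_1,b_2,b_3$ has a second feature equal to $1$.

All other training entries are zero. By (2), the first feature of $x$ has coefficient $h(x)=x/(1+x)$. The second feature of $b_i$ has coefficient $b_i/(1+b_1+b_2+b_3)$.

A validation sample can impose any rational linear equation on these coefficients: its features give the left-hand side and its label gives the right-hand side. Impose the following equations.

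- For $x=1$, require $h(x)=1/2$.
- For $xx'=1$, require $h(x)+h(x')=1$, which is equivalent after clearing denominators.
- For $x+x'=x''$, require $h(b_1)=h(x)$, $h(b_2)=h(x')$, $h(b_3)=h(x'')$ and $(b_1+b_2-b_3)/(1+b_1+b_2+b_3)=0$.

Since $h$ is injective, zero hold-out error is attainable exactly when the system is solvable. Each weight controls at most two features, so every kernel has rank at most two. Membership in $\exists\mathbb R$ follows from Theorem 1. $\blacksquare$

### A.4 Proof of Lemma 1 and Theorem 3

**Lemma 5 (Prescribed Predictions).** *Let $s$ be a linear form in $a$ with nonnegative rational coefficients. Let $g$ be a rational polynomial of degree at most $d$ with $g(0)=0$. In time polynomial in $d$ and the input length, one can construct a probe block with $d$ auxiliary samples whose prediction at the probe is*

$$
\frac{g(s)}{\prod_{j=1}^d(1+js)} .
$$

**Proof.** The polynomial $g(s)/s$ has degree less than $d$. Partial fractions give rationals $c_j$, computable in polynomial time, for which the displayed function equals $\sum_jc_js/(1+js)$. Index the probe by $d+1$, and use the kernel

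$$
s(a)\sum_{j=1}^d\frac1j\,(je_j+c_je_{d+1})(je_j+c_je_{d+1})^\top ,
$$

where $e_j$ is the $j$-th coordinate vector. Its auxiliary part is $\operatorname{diag}(js)$, and its entry between the probe and sample $j$ is $c_js$. With all auxiliary labels equal to $1$, formula (1) gives the required prediction. $\blacksquare$

**Proof of Lemma 1.** Add a unary constraint on each $\xi_l$ allowing all of $\mathcal G$. For $l<L$, add a constraint on $(\xi_l,\xi_{l+1})$ allowing all of $\mathcal G^2$. These additions do not change satisfiability. Put

$$
\Lambda=1+\max\mathcal G,\qquad R=\lceil2/\varepsilon\rceil,\qquad \zeta=\frac{\varepsilon}{4R\Lambda^q}.
$$

For a constraint $c$ on the variables $l_1,\dots,l_k$, define $s_c(a)=\sum_{i=1}^k\Lambda^{i-1}a_{l_i}$. This form is injective on $(\mathcal G\cup\{0\})^k$, where its values are integers in $[0,\Lambda^q-1]$. Let $S_c$ consist of $0$ and the values of $s_c$ on the allowed tuples, and let $d=|S_c|$. Apply Lemma 5 to $s_c$ and

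$$
g_c(s)=\Big(\frac{2d\Lambda^q}{\zeta}\Big)^{d}\prod_{z\in S_c}(s-z),
$$

and give the probe the label $0$. Its error vanishes when $s_c(a)\in S_c$.

If $s\ge0$, $z\in S_c$ and $|s-z|\ge\zeta$, then for each $j\le d$,

$$
\frac{|s-z|}{1+js}\ge\frac{|s-z|}{d(\Lambda^q+|s-z|)}\ge\frac{\zeta}{2d\Lambda^q}.
$$

Hence the probe error is at least $1$ whenever $\operatorname{dist}(s_c(a),S_c)\ge\zeta$.

Add one last block from Lemma 5, with $s=Ra_1$, $d=1$, $g(s)=s$ and probe label $1$. Its probe error is $(1+Ra_1)^{-2}$. Apply Lemma 4 with $\varepsilon'=\varepsilon/2$. At $a=0$ only the last probe has nonzero error, so

$$
1\le\mathrm{CV}(0)\le1+\varepsilon/2 . \tag{6}
$$

There are at most $m+2L$ blocks, each with at most $G^q+2$ samples. All numbers have bit length polynomial in the stated parameters, which gives the running time.

*Satisfiable case.* Let $a\in\mathcal G^L$ be a solution. All constraint probes have zero error, and $a_1\ge1$. Thus

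$$
\mathrm{CV}(a)\le R^{-2}+\varepsilon/2\le\varepsilon\le\varepsilon\,\mathrm{CV}(0).
$$

*Unsatisfiable case.* We show that $\mathrm{CV}(a)\ge1-\varepsilon/2$ for every $a\ge0$. We may assume $\mathrm{CV}(a)<1$, so that $\operatorname{dist}(s_c(a),S_c)<\zeta$ for every $c$.

By the unary constraints, there is a $\xi\in(\mathcal G\cup\{0\})^L$ with $\|a-\xi\|_\infty<\zeta$. For every constraint,

$$
\operatorname{dist}(s_c(\xi),S_c)<\zeta+\zeta\sum_{i=1}^{q}\Lambda^{i-1}\le\zeta\Lambda^q<1 .
$$

This distance is an integer, so $s_c(\xi)\in S_c$. By injectivity, the tuple of $\xi$ in each constraint is either allowed or entirely zero. The constraints on consecutive pairs now force either $\xi\in\mathcal G^L$ or $\xi=0$.

The first alternative would be a solution, so $\xi=0$ and $a_1<\zeta$. The last probe then has error at least $1-2R\zeta\ge1-\varepsilon/2$, as claimed. By (6), $1-\varepsilon/2\ge(1-\varepsilon)\mathrm{CV}(0)$. $\blacksquare$

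**Proof of Theorem 3(i).** A 3-CNF formula is a constraint system over $\{1,2\}$ with $q=3$. Apply Lemma 1. $\blacksquare$

**Proof of Theorem 3(ii).** Consider 3-CNF formulas with $m$ clauses, each on three distinct variables, in which every variable occurs five times. For some $\gamma_0>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least $\gamma_0m$ clauses (Feige, 1998).

Give each literal $u$ a weight $a_u$, and write $z_u=a_u+\delta$. For every Boolean variable $x$, impose

$$
z_x^2+z_{\neg x}^2=1,\qquad z_x+z_{\neg x}=7/5 .
$$

The solutions are $(3/5,4/5)$ and $(4/5,3/5)$. We read $z_u=3/5$ as "$u$ is true". For every clause $u_1\vee u_2\vee u_3$, introduce a slack weight $b$ and impose

$$
z_{u_1}+z_{u_2}+z_{u_3}+b=11/5 .
$$

After normalization, these equations have the forms in Lemma 2. Encode them by (3) and (4). The result is a bounded family in which $\mathrm{CV}$ equals a constant $0<\tau=O(m)$ plus a nonnegative *excess* from each gadget. For a satisfiable formula, the minimum is $\tau$.

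Call a Boolean variable *good* if $(z_x,z_{\neg x})$ is within $1/30$ of one of its two solutions in each coordinate. The total excess of its two gadgets is a fixed continuous function of four weights. The set on which this excess is at most $1/4$ is compact, because the last term of (4) then forces $\rho\le2$. The excess vanishes only above the two solutions. Hence there is an absolute constant $c_0>0$ such that every variable that is not good has excess at least $c_0$.

Given any weights, round each good variable to its nearby solution, and assign the others arbitrarily. If a violated clause has three good variables, then $z_{u_1}+z_{u_2}+z_{u_3}\ge11/5+1/10$. Its normalized linear form satisfies $\ell\ge1+1/22$, so its excess (3) is at least $45^{-2}$. Every other violated clause contains a variable that is not good, and each such variable occurs in five clauses.

If every assignment violates at least $\gamma_0m$ clauses, it follows that

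$$
\mathrm{CV}(a)\ge\tau+\gamma_0m\min\{c_0/5,\,45^{-2}\}\qquad\text{for all }a\ge0 .
$$

Since $\tau=O(m)$, the right-hand side exceeds $(1+c)\tau$ for a constant $c>0$. $\blacksquare$
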